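\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Octil}{\widetilde{\mathcal{O}}}
\newcommand{\reg}{\mathrm{Reg}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Optimal Regret for Constrained Online Convex Optimization\\ with Anytime Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
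\maketitle

\begin{abstract}
We consider online convex optimization under a fixed non-smooth constraint $g(x)\le 0$ that must hold in every round, when the value and a subgradient of $g$ are revealed only at the played actions. The best known regret bound is of order $\kappa^{3/2}RG_f\sqrt T$, where $R$ bounds the actions, $G_f$ bounds the cost gradients, and $\kappa$ is the condition number of the constraint. We improve this in two ways. First, an algorithm with $\Oc(d)$ arithmetic per round has regret of order $\kappa RG_f\sqrt T$. We show that this is optimal in high dimension, even if the constraint only has to hold cumulatively. Second, for every $\delta\in(0,1]$, a cutting-plane algorithm has regret $(1+\delta)RG_f\sqrt T$ plus a term that is polynomial in the dimension $d$ and polylogarithmic in $T$. In fixed dimension, the leading term of the regret therefore does not depend on the constraint at all, and its constant matches the minimax value for a known ball.
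\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a player picks actions $x_1,\dots,x_T$ from a convex set $\Xc\subseteq\Rb^d$, and an adversary answers each action with a convex cost $f_t$ \citep{zinkevich}. Performance is measured by the regret,
\[
\reg_T:=\sum_{t=1}^T f_t(x_t)-\min_{x\in\Xc}\sum_{t=1}^T f_t(x).
\]
If $\Xc$ lies in the ball of radius $R$ and the cost gradients have norm at most $G_f$, then projected gradient descent has regret at most $RG_f\sqrt T$. This is the exact minimax value when $\Xc$ is the whole ball and $d\ge3$ \citep{abernethy}.

Projection requires full knowledge of $\Xc$. \citet{mahdavi} proposed a model with far less information: $\Xc=\{x:g(x)\le0\}$ for a convex $g$, and round $t$ reveals only $g(x_t)$ and one subgradient at $x_t$. Early algorithms for this model control the sum $\sum_t g(x_t)$. \citet{ha} showed that Polyak feasibility steps achieve \emph{anytime} constraint satisfaction, $g(x_t)\le0$ for all $t$, with $\Oc(\sqrt T)$ regret.

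Their guarantee deteriorates with the condition number $\kappa=G_g/\sigma$, where $G_g$ is an upper bound on the subgradient norms of $g$ and $\sigma$ is a lower bound near the boundary. With step size $\eta$ and tightening $\rho$, their Theorem 1 reads
\begin{equation}\label{eq:prior}
\reg_T\le\frac{2R^2}{\eta}+\frac\eta2G_f^2T+\frac{G_f\rho}{\sigma}T,\qquad
g(x_t)\le G_g\gamma^{\frac{t-1}2}\dist(x_1,\Xc_\rho)+\frac{\eta G_fG_g}{1-\sqrt\gamma}-\rho,
\end{equation}
where $\gamma=1-\kappa^{-2}$ and $\Xc_\rho=\{x:g(x)\le-\rho\}$. The second bound certifies feasibility only if $\rho\ge\kappa^2\eta G_fG_g$. The first is then at least $2\sqrt2\,\kappa^{3/2}RG_f\sqrt T$, however $\eta$ is tuned.

We determine how much of the factor $\kappa^{3/2}$ is necessary, both in high dimension and in fixed dimension. In high dimension the right factor is $\kappa$. We attain it with \emph{coupled Polyak steps}, which are as cheap as the original steps, and we prove a matching lower bound. In fixed dimension the right factor is $1+o(1)$. We attain it with an algorithm that sets aside some rounds to explore the constraint safely, and pays for them with negative regret terms.

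Table~\ref{tbl} summarizes the results. The parameter $\lambda=RG_g/\alpha$ describes the known strictly-feasible point, at which $g\le-\alpha$.

\begin{table}[t]
\centering
\caption{Worst-case regret with $g(x_t)\le0$ in all rounds, first-order constraint feedback at the played actions, and a known strictly-feasible point. The first row uses the most favorable tuning of \eqref{eq:prior}. The parameter ranges for the lower bounds are given in Section~\ref{sec:lower}.}
\label{tbl}
\vspace{0.05in}
\begin{tabular}{lll}
\toprule
\textbf{Reference} & \textbf{Regret divided by $RG_f$} & \textbf{Comment}\\
\midrule
\citet{ha} & $\Oc(\kappa^{3/2}\sqrt T)$ & $\Oc(d)$ work per round\\
Corollary~\ref{cor:one} & $11\kappa\sqrt T+24\kappa\lambda$ & $\Oc(d)$ work per round\\
Corollary~\ref{cor:two} & $(1+\delta)\sqrt T+\Octil(d^3\lambda/\delta^3)$ & uses log-concave moments\\
\midrule
Theorem~\ref{thm:lower} & at least $\kappa\sqrt T/144$ & $d>9T$\\
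Proposition~\ref{prop:lower} & at least $(\lambda-1)/2$ & any $d$, and $T\ge\lambda$\\
\citet{abernethy} & at least $\sqrt T$ & $d\ge3$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

We review three neighboring areas and identify the earlier ideas on which our proofs build.

\subsubsection{Constrained OCO}

Primal-dual methods for cumulative constraints were developed by \citet{mahdavi}, \citet{jenatton} and \citet{yu}. The work closest to ours is \citet{ha}, from which we take the setting, the linearized Polyak step, and an error bound (Lemma~\ref{lem:eb}). \citet{zhang} refined the regret bound in \eqref{eq:prior} by keeping the observed gradient norms and the slack in the projection inequality, and also gave a version with adaptive step sizes. That refinement leaves the feasibility bound and the tightening cost in \eqref{eq:prior} unchanged, and these two terms are the source of the factor $\kappa^{3/2}$.

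\subsubsection{Projection-free OCO}

Suppose that $r\Bb\subseteq\Xc\subseteq R\Bb$ and that a separation oracle can be called at arbitrary points. In units of $RG_f$, \citet{mh22} and \citet{garber} obtain regret $\Oc((R/r)\sqrt T)$, and \citet{mh24} obtains $\Octil(\sqrt{dT}+dR/r)$. The latter moves the conditioning out of the leading term, at the price of a factor $\sqrt d$. These methods query infeasible points, so they do not apply in our model. Our second algorithm does apply in theirs, where it gives $\Oc(\sqrt T+d^3\log(4RT/r))$ with at most one call per round (Remark~\ref{rem:so}). For linear optimization oracles, the dimension-free rate $T^{3/4}$ was recently shown to be optimal \citep{aggarwal,weibel}.

Our second algorithm uses the potential of continuous exponential weights with a Gaussian prior \citep{hoeven}, whose self-concordance follows from \citet{be}. Reusing a Hessian for many rounds appears in \citet{gatmiry}, where a barrier for $\Xc$ is given. Charging restarts to negative regret is an idea from bandit convex optimization \citep{hazanli,ble}. Our addition is to over-relax the linearized update, so that each phase yields a fixed negative term that covers its own exploration.

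\subsubsection{Constrained Optimization}

Our first algorithm combines the step size of \citet{polyak} with two devices from offline optimization. The first is to query subgradients at a running average, which gives guarantees at every query point \citep{ns,cutkosky}. The second is to pull an auxiliary sequence toward the query point, as in the accelerated method for strongly convex functions \citep{nesterov}.

In our second algorithm, cutting near a centroid goes back to \citet{levin} and \citet{newman}. Testing the $2d$ axis points of an ellipsoid comes from the shallow-cut method \citep{gls}, and certifying a step by Lipschitz continuity is standard in safe exploration \citep{sui}. Our main lower bound places the hard function of \citet{ny} inside the constraint, and handles randomized players with the sign-guessing argument of \citet{bgp}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\Bb$ for its closed unit ball, and $\|v\|_M=\sqrt{v^\top Mv}$ for positive definite $M$. The $i$th coordinate of $x$ is $x^{(i)}$, and $e_i$ is the $i$th basis vector. Projection onto a set $\mathcal Y$ and distance to it are $\Pi_{\mathcal Y}$ and $\dist(\cdot,\mathcal Y)$. Also, $[n]=\{1,\dots,n\}$, $[c]_+=\max(c,0)$, and $\Octil$ hides logarithmic factors. We abbreviate $\nabla_t=\nabla f_t(x_t)$ and let $x^\star$ minimize $\sum_tf_t$ over $\Xc$.

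\subsection{Overview}

Section~\ref{sec:setup} states the problem. Sections~\ref{sec:one} and~\ref{sec:two} each present an algorithm, its guarantees, and its regret and feasibility analyses. Section~\ref{sec:lower} gives the lower bounds.

\section{Problem Setup}\label{sec:setup}

The protocol and assumptions are those of \citet{ha}.

\paragraph{Online Convex Optimization}
In round $t\in[T]$ the player plays $x_t$, and then a convex $f_t:\Rb^d\to\Rb$ is revealed. Our upper bounds hold for every realized cost sequence, so $f_t$ may depend on $x_1,\dots,x_t$. If $f_t$ is not differentiable, $\nabla f_t$ stands for any subgradient.

\begin{assumption}\label{a:R}
$\Xc\subseteq R\Bb$.
\end{assumption}
\begin{assumption}\label{a:f}
$\|\nabla f_t(x)\|\le G_f$ whenever $x\in R\Bb$ and $t\in[T]$.
\end{assumption}

\paragraph{Functional Constraints}
The feasible set is $\Xc=\{x:g(x)\le0\}$, where $g:\Rb^d\to\Rb$ is convex and unknown. After playing $x_t$, the player sees $g_t=g(x_t)$ and some $s_t\in\partial g(x_t)$. The horizon and the positive constants in the assumptions are known.

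\begin{assumption}\label{a:g}
Every subgradient of $g$ at a point of $R\Bb$ has norm at most $G_g$.
\end{assumption}
\begin{assumption}\label{a:s}
The level set $\{x:g(x)=-\epsilon\}$ is nonempty, and every subgradient of $g$ at a point of this set has norm at least $\sigma$.
\end{assumption}

We set $\kappa=G_g/\sigma\ge1$ and $\Xc_\rho=\{x:g(x)\le-\rho\}$. When a point $\bar x$ with $g(\bar x)\le-\alpha<0$ is known, we set $\lambda=RG_g/\alpha$. We use Assumption~\ref{a:s} through the following error bound.

\begin{lemma}[\citealp{ha}, Lemma 1]\label{lem:eb}
Under Assumptions~\ref{a:R}, \ref{a:g} and~\ref{a:s}, every $\rho\in[0,\epsilon]$ and $x\in R\Bb$ satisfy $\dist(x,\Xc_\rho)\le[g(x)+\rho]_+/\sigma$.
\end{lemma}

\section{Algorithm for High Dimension}\label{sec:one}

This section presents Algorithm~\ref{alg:one}, whose guarantees do not involve $d$. It reduces the safety margin required by \eqref{eq:prior} from $\kappa^2\eta G_fG_g$ to $6\kappa\eta G_fG_g$.

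\subsection{Description}

\paragraph{Averaged Actions}
The bound \eqref{eq:prior} is obtained by showing that $x_t$ stays within distance of order $\kappa^2\eta G_f$ from $\Xc_\rho$, and then multiplying by $G_g$. We control the constraint value directly. The Polyak steps are applied to an auxiliary sequence $z_t$, and the action $x_t$ is a moving average of that sequence. As a result, $g(x_t)+\rho$ is at most $G_g$ times a moving average of the lengths of the Polyak steps, up to a decaying initial term.

\paragraph{Coupling}
The constraint is never evaluated at $z_t$, so $z_t$ could remain far from $\Xc_\rho$ while $x_t$ is close to it. We prevent this by also pulling $z_t$ toward $x_t$. The same pull creates a negative term in the regret analysis, which offsets the lag of the average.

\begin{algorithm}[h]
\caption{OGD with Coupled Polyak Steps}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE $x_1\in R\Bb$, step size $\eta$, tightening $\rho$.
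\STATE Set $z_1=x_1$ and $\beta=1/(2\kappa^2)$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t$ and observe $\nabla_t,g_t,s_t$. Let $\ell_t(u)=g_t+\rho+s_t^\top(u-x_t)$.
\STATE Polyak step: $w_t=z_t-\dfrac{[\ell_t(z_t)]_+}{\|s_t\|^2}s_t$, with $w_t=z_t$ if $s_t=0$.
\STATE Coupling: $y_t=(1-\beta)w_t+\beta x_t$.
\STATE Gradient step: $z_{t+1}=\Pi_{R\Bb}(y_t-\eta\nabla_t)$.
\STATE Averaging: $x_{t+1}=(1-\beta)x_t+\beta z_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

We first state the guarantee for general parameters and then tune them.

\begin{theorem}\label{thm:one}
Under Assumptions~\ref{a:R}--\ref{a:s}, Algorithm~\ref{alg:one} with $\eta>0$ and $\rho\in[0,\epsilon]$ satisfies
\begin{align*}
\reg_T&\le\frac{4R^2}{\eta}+\kappa^2\eta\sum_{t=1}^T\|\nabla_t\|^2+\frac{G_f\rho}{\sigma}T,\\
g(x_t)&\le\frac54\,e^{-(t-1)/(8\kappa^2)}\,[g(x_1)+\rho]_++6\kappa\eta G_fG_g-\rho\qquad\forall t.
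\end{align*}
The second bound also holds for $\eta=0$.
\end{theorem}

\begin{corollary}\label{cor:one}
Under Assumptions~\ref{a:R}--\ref{a:s}, let $g(x_1)\le-\alpha$ with $\alpha\in(0,\epsilon]$. Take $\rho=\min(\alpha,6RG_g/\sqrt T)$ and $\eta=\rho/(6\kappa G_fG_g)$. Then Algorithm~\ref{alg:one} satisfies
\[
\reg_T\le\kappa RG_f\big(11\sqrt T+24\lambda\big),\qquad g(x_t)\le0\quad\forall t\in[T].
\]
\end{corollary}
\begin{proof}
Feasibility follows from $[g(x_1)+\rho]_+=0$ and the choice of $\eta$. The regret is at most $4R^2/\eta+7\kappa^2\eta G_f^2T$, and $\eta=\frac{R}{\kappa G_f}\min\big(\frac1{\sqrt T},\frac1{6\lambda}\big)$.
\end{proof}

\begin{remark}
If no strictly-feasible point is known, the usual warm start supplies one. Run Algorithm~\ref{alg:one} with $\eta=0$ and $\rho=\epsilon$ for $t_0=\lceil8\kappa^2\log(5RG_g/\epsilon)\rceil$ rounds. Since $g(x_1)+\epsilon\le2RG_g$, Theorem~\ref{thm:one} gives $g(x_{t_0+1})\le-\epsilon/2$. Either of our algorithms can then be started from this point with $\alpha=\epsilon/2$. All rounds after $t_0$ are feasible, and the regret grows by at most $2RG_ft_0$, which does not depend on $T$.
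\end{remark}

\subsection{Regret Analysis}

All $z_t$ and $x_t$ lie in $R\Bb$ by construction. Let $p_t=[\ell_t(z_t)]_+/G_g$. Both parts of the analysis use the basic property of the Polyak step.

\begin{fact}\label{f:polyak}
For all $u\in\Xc_\rho$, we have $\|w_t-u\|^2\le\|z_t-u\|^2-p_t^2$.
\end{fact}
\begin{proof}
If $\ell_t(z_t)\le0$, then $w_t=z_t$ and $p_t=0$. Otherwise, $\ell_t(u)\le g(u)+\rho\le0$ gives $s_t^\top(z_t-u)\ge\ell_t(z_t)>0$. Hence $s_t\ne0$, and expanding the square gives $\|w_t-u\|^2\le\|z_t-u\|^2-\ell_t(z_t)^2/\|s_t\|^2$. Finally, $\|s_t\|\le G_g$.
\end{proof}

With $u=\Pi_{\Xc_\rho}(x^\star)$, convexity of the costs gives
\[
\reg_T\le\underbrace{\sum_{t=1}^T\nabla_t^\top(x_t-u)}_{\text{Term I}}+\underbrace{\sum_{t=1}^T\big(f_t(u)-f_t(x^\star)\big)}_{\text{Term II}}.
\]

For Term I, define $P_t=(1-\beta)\|z_t-u\|^2+\|x_t-u\|^2$. By convexity of the squared norm and non-expansiveness of $\Pi_{R\Bb}$,
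\begin{align*}
P_{t+1}&\le\|z_{t+1}-u\|^2+(1-\beta)\|x_t-u\|^2\\
&\le\|y_t-u\|^2+(1-\beta)\|x_t-u\|^2-2\eta\nabla_t^\top(y_t-u)+\eta^2\|\nabla_t\|^2.
\end{align*}
The coupling step satisfies $y_t-x_t=(1-\beta)(w_t-x_t)$ and
\[
\|y_t-u\|^2=(1-\beta)\|w_t-u\|^2+\beta\|x_t-u\|^2-\beta(1-\beta)\|w_t-x_t\|^2.
\]
Substituting these and applying Fact~\ref{f:polyak},
\begin{align*}
P_{t+1}&\le P_t-2\eta\nabla_t^\top(x_t-u)+\eta^2\|\nabla_t\|^2-(1-\beta)\Big(\beta\|w_t-x_t\|^2+2\eta\nabla_t^\top(w_t-x_t)\Big)\\
&\le P_t-2\eta\nabla_t^\top(x_t-u)+\frac{\eta^2}{\beta}\|\nabla_t\|^2,
\end{align*}
because the expression in large parentheses is at least $-\eta^2\|\nabla_t\|^2/\beta$. Summing over $t$ and using $P_1\le8R^2$ shows that Term I is at most $4R^2/\eta+\kappa^2\eta\sum_t\|\nabla_t\|^2$.

For Term II, Lemma~\ref{lem:eb} gives $\|u-x^\star\|\le\rho/\sigma$, so this term is at most $G_f\rho T/\sigma$. This proves the regret bound of Theorem~\ref{thm:one}.

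\subsection{Feasibility Analysis}

We track the constraint value of the action together with the distance of the auxiliary point. Define
\[
v_t=\frac{[g(x_t)+\rho]_+}{G_g},\qquad D_t=\dist(w_t,\Xc_\rho),\qquad L_t=\sqrt{D_t^2+v_t^2/\beta}.
\]
The weight $1/\beta$ is chosen so that the progress of the Polyak step cancels any increase in the constraint value.

\begin{lemma}[Joint Contraction]\label{lem:contract}
For all $t$, we have $L_{t+1}\le(1-\beta/4)L_t+\eta G_f$.
\end{lemma}
\begin{proof}
The function $\ell_{t+1}$ is affine, lies below $g+\rho$, and equals it at $x_{t+1}$. Therefore,
\[
g(x_{t+1})+\rho=(1-\beta)\ell_{t+1}(x_t)+\beta\ell_{t+1}(z_{t+1})\le(1-\beta)(g(x_t)+\rho)+\beta\ell_{t+1}(z_{t+1}).
\]
It follows that $v_{t+1}\le(1-\beta)v_t+\beta p_{t+1}$, and by convexity of the square,
\begin{equation}\label{eq:v}
v_{t+1}^2/\beta\le(1-\beta)v_t^2/\beta+p_{t+1}^2.
\end{equation}
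Projection onto $R\Bb\supseteq\Xc_\rho$ does not increase the distance to $\Xc_\rho$. Fact~\ref{f:polyak} with $u=\Pi_{\Xc_\rho}(z_{t+1})$ thus gives
\begin{equation}\label{eq:D}
D_{t+1}^2\le\dist^2(z_{t+1},\Xc_\rho)-p_{t+1}^2\le\big(\dist(y_t,\Xc_\rho)+\eta G_f\big)^2-p_{t+1}^2.
\end{equation}
Adding \eqref{eq:v} and \eqref{eq:D} removes $p_{t+1}$, and the triangle inequality in $\Rb^2$ yields
\[
L_{t+1}\le\sqrt{\dist^2(y_t,\Xc_\rho)+(1-\beta)v_t^2/\beta}+\eta G_f.
\]
Lemma~\ref{lem:eb} gives $\dist(x_t,\Xc_\rho)\le\kappa v_t$. Since the squared distance to a convex set is convex,
\[
\dist^2(y_t,\Xc_\rho)\le(1-\beta)D_t^2+\beta\kappa^2v_t^2=(1-\beta)D_t^2+v_t^2/2.
\]
The expression under the square root is therefore at most $(1-\beta/2)L_t^2\le(1-\beta/4)^2L_t^2$.
\end{proof}

Unrolling the lemma gives $L_t\le e^{-\beta(t-1)/4}L_1+4\eta G_f/\beta$. Since $z_1=x_1$, we have $D_1\le\dist(x_1,\Xc_\rho)\le\kappa v_1$, and so $\beta L_1^2\le\frac32v_1^2$. Hence,
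\[
v_t\le\sqrt\beta L_t\le\sqrt{3/2}\;e^{-(t-1)/(8\kappa^2)}v_1+4\sqrt2\,\kappa\eta G_f.
\]
Multiplying by $G_g$ and using $\sqrt{3/2}\le5/4$ and $4\sqrt2\le6$ completes the proof of Theorem~\ref{thm:one}.

\section{Algorithm for Fixed Dimension}\label{sec:two}

This section presents Algorithm~\ref{alg:two}, which removes all parameters of the constraint from the leading term. It needs a point $\bar x$ with $g(\bar x)\le-\alpha<0$ and makes no use of $\sigma$ or $\epsilon$. Given $\delta\in(0,1]$, its constants are
\begin{equation}\label{eq:params}
\Lambda=\log(4\lambda T),\quad\rho=\frac{\alpha}{2T},\quad C=16d\lambda\Lambda RG_f,\quad a=\frac{\delta}{8\sqrt d},\quad\nu=\frac{6C}{\delta a^2}=\frac{384\,dC}{\delta^3}.
\end{equation}

\subsection{Description}

\paragraph{Outer Approximation}
The algorithm keeps a convex body $\Qc$ with $\Xc_\rho\subseteq\Qc\subseteq R\Bb$, and a sum $\theta$ of cost gradients. These define the potential
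\[
\Phi(\Qc,\theta)=\nu\log\int_\Qc\exp\left(-\frac1\nu\Big(\theta^\top u+\frac{\|u\|^2}{2\eta}\Big)\right)du.
\]
Let $\pi$ be the probability density on $\Qc$ proportional to the integrand, with mean $\mu$ and covariance $\Sigma$. Each phase begins by computing a vector $m$ and a symmetric matrix $M$ such that
\begin{equation}\label{eq:est}
\|m-\mu\|_{\Sigma^{-1}}\le\frac{\delta a}{12},\qquad\Sigma\preceq M\preceq(1+\delta/2)\Sigma.
\end{equation}
One may take $(m,M)=(\mu,\Sigma)$. This computation involves no access to $g$.

\paragraph{Safe Probing}
The algorithm then tests the $2d$ points $m\pm\frac14M^{1/2}e_i$. These may be infeasible, so it does not play them. It walks toward each from $\bar x$, in steps short enough to be safe (Algorithm~\ref{alg:probe}). Either all the points are certified, and with them an ellipsoid around $m$, or some probe finds a halfspace that removes a constant fraction of the mass of $\pi$.

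\paragraph{Over-relaxed Descent}
If $\theta$ changes by $\nu v$, the mean of $\pi$ moves to about $m-Mv$. Inside a certified ellipsoid we play $m-(1+\delta)Mv$. The extra factor increases the usual stability term by a proportion $\Oc(\delta)$. In exchange, it contributes a negative term of order $\delta\nu\|v\|_M^2$. A new ellipsoid is needed only when $\|v\|_M$ exceeds $a$, and by then this term has paid for the probes. We therefore need no bound on the number of phases.

\begin{algorithm}[h]
\caption{Over-relaxed Descent with Safe Probing}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE $\bar x$, $\alpha$, step size $\eta>0$, $\delta\in(0,1]$.
\STATE Set $\Qc=R\Bb$ and $\theta=0$.
\FOR{each phase, until $T$ rounds have been played}
\STATE Compute $(m,M)$ satisfying \eqref{eq:est}.
\STATE Call $\textsc{Probe}(y)$ for each $y\in\{m\pm\frac14M^{1/2}e_i:i\in[d]\}$, stopping at the first cut.
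\IF{$\textsc{Probe}(y)$ returned a cut $s$}
\STATE $\Qc\leftarrow\Qc\cap\{u:s^\top u\le s^\top y\}$.
\ELSE
\STATE $v\leftarrow0$.
\WHILE{$\|v\|_M\le a$}
\STATE Descent round: play $x_t=m-(1+\delta)Mv$, then set $v\leftarrow v+\nabla_t/\nu$.
\ENDWHILE
\STATE $\theta\leftarrow\theta+\nu v$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\textsc{Probe}(y)$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE $x\leftarrow\bar x$.
\LOOP
\STATE Probing round: play $x$ and observe $g(x)$ and $s\in\partial g(x)$.
\STATE If $g(x)>-\rho$, return the cut $s$.
\STATE If $\|y-x\|\le|g(x)|/G_g$, return ``feasible''.
\STATE $x\leftarrow x+\dfrac{|g(x)|}{G_g}\,\dfrac{y-x}{\|y-x\|}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

Probing rounds count toward the horizon, the regret and the feasibility requirement like all other rounds.

\begin{theorem}\label{thm:two}
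Under Assumptions~\ref{a:R}--\ref{a:g}, let $g(\bar x)\le-\alpha<0$. For any $\eta>0$ and $\delta\in(0,1]$, Algorithm~\ref{alg:two} satisfies
\begin{align*}
\reg_T&\le\frac{R^2}{2\eta}+\frac{(1+2\delta)\eta}{2}\sum_{t=1}^T\|\nabla_t\|^2+\frac{6144\,d^3\lambda\log^2(4\lambda T)}{\delta^3}RG_f,\\
g(x_t)&\le0\qquad\forall t\in[T].
\end{align*}
\end{theorem}

Substituting the standard step size gives the following.

\begin{corollary}\label{cor:two}
In the setting of Theorem~\ref{thm:two}, take $\eta=R/(G_f\sqrt T)$. Then all actions are feasible and
\[
\reg_T\le(1+\delta)RG_f\sqrt T+6144\,\delta^{-3}d^3\lambda RG_f\log^2(4\lambda T).
\]
In particular, for fixed $d$ and $\lambda$, the choice $\delta=T^{-1/8}$ gives $\reg_T\le(1+o(1))RG_f\sqrt T$.
\end{corollary}

\begin{remark}
With exact moments, Algorithm~\ref{alg:two} is deterministic. We allow the errors in \eqref{eq:est} so that the moments can be estimated by log-concave sampling \citep{lv}. Here $\pi$ is a Gaussian restricted to a ball and at most $T$ known halfspaces. The regret bound holds whenever all estimates satisfy \eqref{eq:est}, and feasibility holds for any $m$ and any positive definite $M$. The computation is much heavier than that of Algorithm~\ref{alg:one}.
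\end{remark}

\begin{remark}\label{rem:so}
Suppose instead that $r\Bb\subseteq\Xc\subseteq R\Bb$ and that a separation oracle may be called at one arbitrary point per round. Then the same method plays only feasible actions and has regret at most $(1+\delta)RG_f\sqrt T+1536\,\delta^{-3}d^3RG_f\log(4RT/r)$. See Appendix~\ref{app:so}.
\end{remark}

\subsection{Regret Analysis}\label{sec:regtwo}

We use two lemmas. The first describes the probes and is proved in Section~\ref{sec:feastwo}, where we also check that $\lambda\ge1$.

\begin{lemma}[Safe Probing]\label{lem:probe}
For any $y\in\Rb^d$, $\textsc{Probe}(y)$ plays only points of $\Xc$ and stops within $4\lambda\Lambda$ rounds. If it returns ``feasible'', then $y\in\Xc$. If it returns a cut $s$, then $s\neq0$ and $s^\top u\le s^\top y$ for all $u\in\Xc_\rho$.
\end{lemma}

Consequently $\Xc_\rho\subseteq\Qc$ throughout. Since $g(\bar x)<-\rho$, the body $\Qc$ has nonempty interior, and $\Sigma$ is positive definite. The second lemma collects standard properties of log-concave distributions, which we derive from published results in Appendix~\ref{app:lc}.

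\begin{lemma}\label{lem:lc}
Let $U$ have density $\pi$. Then:
\begin{enumerate}
\item[(i)] $\Sigma\preceq\eta\nu I$ and $\Sigma\preceq R^2I$.
\item[(ii)] $\Pb\big(s^\top(U-\mu)>\frac13\|s\|_\Sigma\big)\ge\frac1{30}$ for all $s\ne0$.
\item[(iii)] $\log\Eb\,e^{-v^\top(U-\mu)}\le\dfrac{\|v\|_\Sigma^2}{2(1-\|v\|_\Sigma)}$ whenever $\|v\|_\Sigma<1$.
\end{enumerate}
\end{lemma}

Let $I_k$ be the set of descent rounds of phase $k$, which may be empty, and let $\Delta_k$ be the change in $\Phi$ during that phase. If the horizon interrupts the while loop, we still carry out the update of $\theta$ for the analysis. The final state $(\Qc_{\rm end},\theta_{\rm end})$ then has $\theta_{\rm end}=\sum_k\sum_{t\in I_k}\nabla_t$.

A phase has at most $8d\lambda\Lambda$ probing rounds, each with regret at most $2RG_f$ against $x^\star$. Its probes therefore cost at most $C$. Using convexity in the descent rounds,
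\begin{equation}\label{eq:decomp}
\reg_T\le\underbrace{\sum_k\Big(C+\Delta_k+\sum_{t\in I_k}\nabla_t^\top x_t\Big)}_{\text{Term I}}+\underbrace{\Phi(R\Bb,0)-\Phi(\Qc_{\rm end},\theta_{\rm end})-\theta_{\rm end}^\top x^\star}_{\text{Term II}}.
\end{equation}
The next lemma bounds Term I. It says that every completed phase pays for its own probes.

\begin{lemma}[Cost of a Phase]\label{lem:phase}
Every completed phase $k$ satisfies
\[
C+\Delta_k+\sum_{t\in I_k}\nabla_t^\top x_t\le\frac{(1+2\delta)\eta}{2}\sum_{t\in I_k}\|\nabla_t\|^2.
\]
A phase interrupted by the horizon satisfies the same bound with $2C$ added on the right.
\end{lemma}
\begin{proof}
If the phase is interrupted during probing, the left side equals $C$ and there is nothing to prove.

Suppose that the phase ends with a cut $s$ at the point $y$, so that $I_k$ is empty. By \eqref{eq:est} and $\delta a/12\le1/96$,
\[
s^\top(y-\mu)\le\frac14\|s\|_M+\frac1{96}\|s\|_\Sigma\le\Big(\frac{\sqrt{3/2}}4+\frac1{96}\Big)\|s\|_\Sigma\le\frac13\|s\|_\Sigma.
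\]
By Lemma~\ref{lem:lc}(ii), the cut removes at least $1/30$ of the mass of $\pi$. Thus $\Delta_k\le-\nu/30\le-C$, as required.

Now suppose that the phase has descent rounds. Let $v_t$ be the value of $v$ at the start of round $t\in I_k$, and write $v$ for its final value. Then
\[
\nabla_t^\top Mv_t=\frac\nu2\Big(\|v_t+\nabla_t/\nu\|_M^2-\|v_t\|_M^2\Big)-\frac1{2\nu}\|\nabla_t\|_M^2.
\]
This telescopes over $I_k$, and so
\begin{align}
\sum_{t\in I_k}\nabla_t^\top x_t&=\nu v^\top m-\frac{1+\delta}2\nu\|v\|_M^2+\frac{1+\delta}{2\nu}\sum_{t\in I_k}\|\nabla_t\|_M^2\notag\\
&\le\nu v^\top m-\frac{1+\delta}2\nu\|v\|_M^2+\frac{(1+2\delta)\eta}{2}\sum_{t\in I_k}\|\nabla_t\|^2.\label{eq:loss}
\end{align}
The inequality uses $M\preceq(1+\delta/2)\eta\nu I$ and $(1+\delta)(1+\delta/2)\le1+2\delta$.

We next bound $\Delta_k$. Since $M\preceq\frac32R^2I$ and $\nu a\ge48C\ge2RG_f$, one round changes $v$ by at most $a$ in the $M$-norm. The loop condition then gives $\|v\|_\Sigma\le\|v\|_M\le2a\le\delta/4$. With $\pi$ the density at the start of the phase,
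\begin{align}
\Delta_k=\nu\log\Eb\,e^{-v^\top U}&\le-\nu v^\top\mu+\frac{\nu\|v\|_M^2}{2(1-\delta/4)}\notag\\
&\le-\nu v^\top m+C+\frac{1+\delta/3}{2}\nu\|v\|_M^2.\label{eq:pot}
\end{align}
The first inequality is Lemma~\ref{lem:lc}(iii). The second uses $\nu v^\top(m-\mu)\le\nu\cdot2a\cdot\delta a/12=C$ and $(1-\delta/4)^{-1}\le1+\delta/3$.

Adding \eqref{eq:loss} and \eqref{eq:pot},
\[
C+\Delta_k+\sum_{t\in I_k}\nabla_t^\top x_t\le\frac{(1+2\delta)\eta}{2}\sum_{t\in I_k}\|\nabla_t\|^2+2C-\frac\delta3\nu\|v\|_M^2.
\]
This proves the claim for an interrupted phase. In a completed phase $\|v\|_M>a$, and $\delta\nu a^2/3=2C$.
\end{proof}

For Term II, consider the ball
\[
\mathcal N=\Big(1-\frac1T\Big)x^\star+\frac1T\Big(\bar x+\frac{\alpha}{2G_g}\Bb\Big),
\]
whose radius is $R/(2\lambda T)$. The ball $\bar x+\frac\alpha{2G_g}\Bb$ lies in $\Xc$ by Fact~\ref{f:ball} below, so $g\le-\alpha/2$ on it by Assumption~\ref{a:g}. Convexity then gives $\mathcal N\subseteq\Xc_\rho\subseteq\Qc_{\rm end}$. Every $u\in\mathcal N$ has $\|u\|\le R$ and $\|u-x^\star\|\le2R/T$, while $\|\theta_{\rm end}\|\le TG_f$. Restricting the integral to $\mathcal N$ gives
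\[
\Phi(\Qc_{\rm end},\theta_{\rm end})\ge\nu\log\vol(\mathcal N)-\theta_{\rm end}^\top x^\star-2RG_f-\frac{R^2}{2\eta}.
\]
Since $\Phi(R\Bb,0)\le\nu\log\vol(R\Bb)$, Term II is at most $\frac{R^2}{2\eta}+2RG_f+\nu d\log(2\lambda T)$.

At most one phase is interrupted, and $2C+2RG_f\le3C\le\nu d\log2$. Therefore \eqref{eq:decomp} gives
\begin{equation}\label{eq:final}
\reg_T\le\frac{R^2}{2\eta}+\frac{(1+2\delta)\eta}2\sum_{t=1}^T\|\nabla_t\|^2+\nu d\Lambda.
\end{equation}
Substituting \eqref{eq:params} proves the regret bound of Theorem~\ref{thm:two}.

\subsection{Feasibility Analysis}\label{sec:feastwo}

The probes are safe because each constraint value certifies a ball.

\begin{fact}\label{f:ball}
If $x\in\Xc$, then $x+\frac{|g(x)|}{G_g}\Bb\subseteq\Xc$. In particular, $\lambda\ge1$.
\end{fact}
\begin{proof}
Any ray from $x$ meets the compact convex set $\Xc$ in a segment $[x,x']$, and $g(x')=0$ by continuity. Since $g$ is $G_g$-Lipschitz on $R\Bb$, we have $\|x'-x\|\ge|g(x)|/G_g$. Taking $x=\bar x$ shows that $R\Bb$ contains a ball of radius $\alpha/G_g$.
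\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
If $y=\bar x$, the probe correctly returns ``feasible'' after one round, so assume $y\ne\bar x$. All played points lie on the segment $[\bar x,y]$. By Fact~\ref{f:ball} and induction they lie in $\Xc$, and the answer ``feasible'' is correct whenever it is given.

To count rounds, let $x'$ be the last point of $\Xc$ on the ray from $\bar x$ through $y$. Then $g(x')=0$ and $\|x'-\bar x\|\le2R$. For $x\in[\bar x,x']$, convexity and Lipschitz continuity give
\[
\frac{\alpha}{2R}\|x'-x\|\le|g(x)|\le G_g\|x'-x\|.
\]
Each step thus multiplies $\|x'-x\|$ by at most $1-1/(2\lambda)$. After $j$ steps, $|g(x)|\le2RG_ge^{-j/(2\lambda)}$, which is less than $\rho$ once $j>2\lambda\Lambda$. The probe therefore uses at most $2\lambda\Lambda+2\le4\lambda\Lambda$ rounds.

Finally, suppose that a cut $s$ is returned at $x$. Then $s^\top(x-\bar x)\ge g(x)-g(\bar x)>\alpha-\rho>0$. Hence $s\neq0$, and $s^\top x\le s^\top y$ because $x\in[\bar x,y]$. For $u\in\Xc_\rho$ we have $s^\top(u-x)\le g(u)-g(x)<0$, and so $s^\top u\le s^\top y$.
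\end{proof}

It remains to check the descent rounds. They occur only after all $2d$ probed points have been certified. The convex hull of those points is $\{m+M^{1/2}q:\|q\|_1\le1/4\}$, and it lies in $\Xc$. A descent action has this form with $q=-(1+\delta)M^{1/2}v$, since
\[
\|q\|_1\le\sqrt d\,(1+\delta)\|v\|_M\le2a\sqrt d\le1/4.
\]
This completes the proof of Theorem~\ref{thm:two}.

\section{Lower Bounds}\label{sec:lower}

We first show that the factor $\kappa$ in Corollary~\ref{cor:one} is necessary in any dimension-free bound.

\begin{theorem}\label{thm:lower}
Let $d>9T$, $7\le\kappa\le36\sqrt T$ and $0<\alpha\le\epsilon\le\frac32\sigma R$. Let $\bar x=\frac R2e_d$ and $f_t(x)=G_fx^{(d)}$ for all $t$. For every possibly randomized algorithm that plays in $R\Bb$, there are a constraint $g$ and a subgradient oracle such that Assumptions~\ref{a:R}--\ref{a:s} hold, $g(\bar x)\le-\alpha$, and
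\[
\Eb[\reg_T]+\frac{G_f}{6\sigma}\,\Eb\Big[\sum_{t=1}^Tg(x_t)\Big]\ge\frac{\kappa RG_f\sqrt T}{144}.
\]
\end{theorem}

In this parameter range, and with $\lambda=\Oc(\sqrt T)$, the minimax regret is therefore $\Theta(\kappa RG_f\sqrt T)$. This holds both under anytime constraint satisfaction and under the weaker requirement $\Eb\sum_tg(x_t)\le0$.

\begin{proof}
Let $n=9T$. For $b\in\{-1,1\}^n$, define
\[
h(x)=\max_{i\in[n]}b_ix^{(i)},\qquad g(x)=\max\Big\{\frac{G_g}2h(x)-6\sigma x^{(d)},\ G_g(\|x\|-R)\Big\}.
\]
Then $\Xc\subseteq R\Bb$, and $g$ is $G_g$-Lipschitz because $\frac14+\frac{36}{49}<1$. Also $g(\bar x)=-3\sigma R$, so the level $-\epsilon$ is attained. If $g(x)=-\epsilon$ and $s\in\partial g(x)$, then $s^\top(x-\bar x)\ge3\sigma R-\epsilon\ge\frac32\sigma R$ and $\|x-\bar x\|\le\frac32R$. Hence $\|s\|\ge\sigma$, and all assumptions hold.

At a point $x$, the oracle inspects the signs $b_i$ in order of nonincreasing $|x^{(i)}|$, breaking ties by index. It stops at the first $i$ with $b_ix^{(i)}\ge0$. In that case $h(x)=|x^{(i)}|$, and it uses $b_ie_i\in\partial h(x)$. If there is no such $i$, it has inspected every sign, and it uses the smallest maximizing index. It then returns $g(x)$ and a subgradient of an active branch of $g$, preferring the first branch. The answer depends only on $x$ and the inspected signs.

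Draw $b$ uniformly at random. When a sign is inspected for the first time, it is uniform given the algorithm's randomness and all earlier inspections. It therefore stops the scan with probability at least $1/2$. There are at most $T$ stops, so the expected number of distinct signs inspected in the whole game is at most $2T$. The event $h(x_t)<0$ requires all $n$ signs to be inspected. By Markov's inequality, it has probability at most $2T/n\le1/4$. Moreover, $h(x_t)\ge-\min_{i\in[n]}|x_t^{(i)}|\ge-R/\sqrt n$ always holds. The first branch of $g$ now gives
\[
\Eb\Big[x_t^{(d)}+\frac{g(x_t)}{6\sigma}\Big]\ge\frac\kappa{12}\Eb[h(x_t)]\ge-\frac{\kappa R}{48\sqrt n}.
\]

On the other hand, consider
\[
u=-\frac R{2\sqrt n}\sum_{i=1}^nb_ie_i-\frac{\kappa R}{24\sqrt n}e_d.
\]
The first branch of $g$ vanishes at $u$, and $\|u\|\le R$ because $\kappa\le12\sqrt n$. Thus $u\in\Xc$. Comparing with $u$ and summing over rounds, the left side of the claim is at least $\kappa RG_fT/(48\sqrt n)=\kappa RG_f\sqrt T/144$ on average over $b$. Some fixed $b$ attains at least this average.
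\end{proof}

We turn to Corollary~\ref{cor:two}. For $d\ge3$, its leading term is optimal by the argument of \citet{abernethy}. Take $g(x)=G_g(\|x\|-R)$ and linear costs whose gradients have norm $G_f$ and are orthogonal to both $x_t$ and the sum of the earlier gradients. The player's total cost is $0$, while the best total cost is $-RG_f\sqrt T$. The next result, proved in Appendix~\ref{app:lower}, shows that the additive term must be at least linear in $\lambda$.

\begin{proposition}\label{prop:lower}
Let $d\ge1$ and $T\ge\lambda\ge1$. Consider an algorithm that is almost surely feasible in all rounds on every instance satisfying Assumptions~\ref{a:R}--\ref{a:g} and $g(0)\le-\alpha$. On some such instance, $\reg_T\ge\frac12(\lambda-1)RG_f$ almost surely.
\end{proposition}

For fixed $d\ge3$ and $T\ge\lambda$, the minimax regret over this class is therefore $RG_f(\sqrt T+\lambda)$, up to constant factors and a factor $\log^2(4\lambda T)$ on the second term.

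\section{Conclusion}

With first-order feedback at the played actions, anytime feasibility multiplies the optimal regret by $\Theta(\kappa)$ in high dimension and by $1+o(1)$ in fixed dimension. Our bounds do not locate the transition between these regimes, and we do not know the best power of $d$ in Theorem~\ref{thm:two}. It is also open whether its leading term can be attained with $\Oc(d^2)$ arithmetic per round.

\begin{thebibliography}{99}
\small

\bibitem[Abernethy et~al.(2008)]{abernethy}
J.~Abernethy, P.~Bartlett, A.~Rakhlin, and A.~Tewari. Optimal strategies and minimax lower bounds for online convex games. In \emph{COLT}, 2008.

\bibitem[Aggarwal(2026)]{aggarwal}
V.~Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

\bibitem[Brascamp and Lieb(1976)]{bl}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22, 1976.

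\bibitem[Braun et~al.(2017)]{bgp}
G.~Braun, C.~Guzm\'an, and S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Transactions on Information Theory}, 63, 2017.

\bibitem[Bubeck and Eldan(2015)]{be}
S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In \emph{COLT}, 2015. Full version: arXiv:1412.1587.

\bibitem[Bubeck et~al.(2017)]{ble}
S.~Bubeck, Y.~T. Lee, and R.~Eldan. Kernel-based methods for bandit convex optimization. In \emph{STOC}, 2017.

\bibitem[Cutkosky(2019)]{cutkosky}
A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. In \emph{ICML}, 2019.

\bibitem[Garber and Kretzu(2022)]{garber}
D.~Garber and B.~Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. In \emph{COLT}, 2022.

\bibitem[Gatmiry and Mhammedi(2023)]{gatmiry}
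K.~Gatmiry and Z.~Mhammedi. Projection-free online convex optimization via efficient Newton iterations. arXiv:2306.11121, 2023.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Hazan and Li(2016)]{hazanli}
E.~Hazan and Y.~Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.

\bibitem[Hutchinson and Alizadeh(2025)]{ha}
S.~Hutchinson and M.~Alizadeh. Constrained online convex optimization with Polyak feasibility steps. In \emph{ICML}, PMLR 267:26361--26375, 2025.

\bibitem[Jenatton et~al.(2016)]{jenatton}
R.~Jenatton, J.~Huang, and C.~Archambeau. Adaptive algorithms for online convex optimization with long-term constraints. In \emph{ICML}, 2016.

\bibitem[Levin(1965)]{levin}
A.~Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Mathematics Doklady}, 6, 1965.

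\bibitem[Lov\'asz and Vempala(2007)]{lv}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem[Mahdavi et~al.(2012)]{mahdavi}
M.~Mahdavi, R.~Jin, and T.~Yang. Trading regret for efficiency: online convex optimization with long term constraints. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem[Mhammedi(2022)]{mh22}
Z.~Mhammedi. Efficient projection-free online convex optimization with membership oracle. In \emph{COLT}, 2022.

\bibitem[Mhammedi(2024)]{mh24}
Z.~Mhammedi. Online convex optimization with a separation oracle. arXiv:2410.02476, 2024.

\bibitem[Nemirovski and Yudin(1983)]{ny}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2004)]{nesterov}
Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

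\bibitem[Nesterov and Shikhman(2015)]{ns}
Yu.~Nesterov and V.~Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{Journal of Optimization Theory and Applications}, 165, 2015.

\bibitem[Newman(1965)]{newman}
D.~J. Newman. Location of the maximum on unimodal surfaces. \emph{Journal of the ACM}, 12, 1965.

\bibitem[Polyak(1969)]{polyak}
B.~T. Polyak. Minimization of unsmooth functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 9, 1969.

\bibitem[Sui et~al.(2015)]{sui}
Y.~Sui, A.~Gotovos, J.~Burdick, and A.~Krause. Safe exploration for optimization with Gaussian processes. In \emph{ICML}, 2015.

\bibitem[van der Hoeven et~al.(2018)]{hoeven}
D.~van der Hoeven, T.~van Erven, and W.~Kot{\l}owski. The many faces of exponential weights in online learning. In \emph{COLT}, 2018.

\bibitem[Weibel et~al.(2026)]{weibel}
J.~Weibel, P.~Gaillard, W.~Koolen, and A.~Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

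\bibitem[Yu et~al.(2017)]{yu}
H.~Yu, M.~Neely, and X.~Wei. Online convex optimization with stochastic constraints. In \emph{NeurIPS}, 2017.

\bibitem[Zhang(2026)]{zhang}
W.~Zhang. Data-dependent regret and Polyak corrections for constrained online convex optimization. arXiv:2607.25480, 2026.

\bibitem[Zinkevich(2003)]{zinkevich}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:lc}}\label{app:lc}

We use the following published results.
\begin{enumerate}
\item[(a)] A Gaussian with covariance $cI$, conditioned on a convex body, has covariance at most $cI$ \citep{bl}.
\item[(b)] A real log-concave variable $Z$ with mean $0$ and variance $1$ satisfies $\Pb(Z\ge0)\ge1/e$, and its density is at most $1$ \citep[Lemmas 5.4 and 5.5]{lv}.
\item[(c)] A centered real log-concave variable $Z$ satisfies $\Eb Z^3\le2(\Eb Z^2)^{3/2}$ \citep[Lemma 2]{be}.
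\end{enumerate}
We also use that one-dimensional marginals of a log-concave density are log-concave.

For (i), apply (a) with $c=\eta\nu$, and note that $\|U\|\le R$.

For (ii), apply (b) to $Z=s^\top(U-\mu)/\|s\|_\Sigma$. This gives $\Pb(Z>1/3)\ge1/e-1/3\ge1/30$.

For (iii), assume $v\ne0$, and let $Z=-v^\top(U-\mu)/\|v\|_\Sigma$ and $\psi(\tau)=\log\Eb e^{\tau Z}$. Since $Z$ is bounded, $\psi$ is smooth, with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$. The derivatives $\psi''(\tau)$ and $\psi'''(\tau)$ are the variance and third central moment of an exponential tilt of $Z$, which is again log-concave. By (c), $\psi'''\le2(\psi'')^{3/2}$, so $(\psi'')^{-1/2}$ has derivative at least $-1$. Hence $\psi''(\tau)\le(1-\tau)^{-2}$ on $[0,1)$. Integrating twice,
\[
\psi(\tau)\le-\tau-\log(1-\tau)\le\frac{\tau^2}{2(1-\tau)}.
\]
Taking $\tau=\|v\|_\Sigma$ proves the claim. \qed

\subsection{Proof of Remark~\ref{rem:so}}\label{app:so}

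Replace $\textsc{Probe}(y)$ with one round in which the player plays $0$ and calls the oracle at $y$. The oracle either certifies $y\in\Xc$ or returns $s\ne0$ with $s^\top u\le s^\top y$ for all $u\in\Xc$. Thus $\Xc\subseteq\Qc$ throughout, and the probes of a phase cost at most $4dRG_f$.

Set $\lambda=R/r$ and $C=4dRG_f$, and define $\Lambda$, $a$ and $\nu$ as in \eqref{eq:params}. Section~\ref{sec:regtwo} uses only two properties of $C$: that it bounds the cost of the probes, and that $C\ge2RG_f$. In Term II, take $\mathcal N=(1-1/T)x^\star+\frac r{2T}\Bb\subseteq\Xc$, which again has radius $R/(2\lambda T)$. Hence \eqref{eq:final} holds, and $\eta=R/(G_f\sqrt T)$ gives the stated bound. The feasibility argument for the descent rounds is unchanged. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Take $f_t(x)=-G_fx^{(1)}$, and let the oracle return the subgradient of least norm. Define
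\[
g^0(x)=\frac{G_g}{\lambda}(\|x\|-R),\qquad g^c(x)=\max\{g^0(x),\,G_g(\|x\|-c)\}\quad\text{for rational }c>R/\lambda.
\]
Each of these constraints satisfies the assumptions and equals $-\alpha$ at the origin. The family is countable, so for almost every random seed the algorithm is feasible on all of its members. \citet{aggarwal} uses the same device with a finite family.

Fix such a seed and run the algorithm on $g^0$. Let $r_0=0$ and $r_t=\max_{j\le t}\|x_j\|\le R$. We claim that
\[
\|x_{t+1}\|\le r_t+(R-r_t)/\lambda\qquad\text{for }0\le t<T.
\]
If not, choose a rational $c$ strictly between the two sides. The map $r\mapsto r+(R-r)/\lambda$ is nondecreasing. Hence $c>R/\lambda$, and $G_g(\|x\|-c)<g^0(x)$ whenever $\|x\|\le r_t$. So $g^c$ agrees with $g^0$ in a neighborhood of each of $x_1,\dots,x_t$, and the algorithm plays the same $x_{t+1}$ on $g^c$. But $g^c(x_{t+1})>0$, a contradiction.

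The claim gives $R-r_t\ge(1-1/\lambda)^tR$ by induction. Comparing with $Re_1$ on the instance $g^0$,
\[
\reg_T\ge RG_f\sum_{t=1}^T(1-1/\lambda)^t=(\lambda-1)\big(1-(1-1/\lambda)^T\big)RG_f\ge\tfrac12(\lambda-1)RG_f,
\]
where the last step uses $T\ge\lambda$. \qed

\end{document}
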